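# When Do Graph Neural Networks Learn Features? An Exact Critical Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning in a graph neural network can be diagnosed by varying the initial weight scale and measuring kernel-target alignment (KTA) on test graphs. Wen et al. (2026) support this diagnostic with a theorem for a two-layer graph convolutional network: if the signal is strong and the initialization is very small, some neuron learns the signal before the noise is memorized. That theorem has no converse, does not locate a transition, and does not estimate KTA. We determine the phase boundary for this network, including its constant, under gradient descent on stochastic block model graphs of intermediate density. The boundary is given by a two-dimensional differential equation. For graphs of a common size and composition, and a signal above an exact threshold, the test KTA at a prescribed training error tends to 1 below an explicit initial scale and to 0 above it. The same threshold is necessary and sufficient for the conclusion of the earlier theorem. Our analysis also covers graphs of varying size, needs a much smaller feature dimension, and assumes no lower bound on the loss gradient.

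## 1. Introduction

A network can fit its training set by learning reusable patterns or by memorizing individual examples, and the initial weight scale influences which of these happens (Chizat et al., 2019; Woodworth et al., 2020). Wen et al. (2026) turn this into a diagnostic for graph neural networks (GNNs). They regard a model as learning features if its test KTA is high at small scales and falls at large ones.

Their Theorem 4.1 treats graph classification by a two-layer graph convolutional network (GCN). It gives sufficient conditions for a signal coefficient to reach 2 while the noise coefficients remain at their initial scale. However, it describes only one end of the sweep, and its connection to KTA is argued informally. This leaves three questions: *(1) Exactly how much signal is needed? (2) At which initial scale does feature learning stop? (3) Does test KTA detect that point?*

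We answer these questions by computing the limit of the training trajectory. Our contributions are:

- **An exact signal threshold.** At small initialization, the conclusion of Wen et al. holds above an explicit constant $\lambda_*$ and fails at or below it.
- **An exact critical scale.** We find the boundary between signal learning and noise memorization. It lies polynomially beyond the scales previously analyzed.
- **A KTA theorem.** We bound test KTA on both sides of the boundary. For graphs of a common size and composition, it jumps from 1 to 0.

## 2. Preliminaries

### 2.1. Notations

The training set contains $N$ independent graphs $G$, with node sets $V^G$ and labels $y_G\in\{\pm1\}$. As in Huang et al. (2025), the neighborhood $\mathcal N(i)$ includes $i$. We put $D_i=|\mathcal N(i)|$ and write $\tilde{\mathbf x}_i=D_i^{-1}\sum_{i'\in\mathcal N(i)}\mathbf x_{i'}$ for a neighborhood average.

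Limits are taken as the graph size scale $n$, the sample size $N$ and the width $m$ tend to infinity. We set $L=\log(Nnm)$, and $a\ll b$ means $a/b\to0$. "With high probability" means with probability $1-o(1)$. The letters $c,C$ denote positive constants.

### 2.2. Graph Neural Networks and Graph Classification

Fix $q>2$ and let $\sigma(z)=\max\{z,0\}^q$. Each node has a feature $[\mathbf x_i^{(1)},\mathbf x_i^{(2)}]\in\mathbb R^{2d}$. The network of Wen et al. has representation $\mathbf Z\in\mathbb R^{2m}$ and output $f$ given by

$$
Z_{j,r}(G)=\sum_{i\in V^G}\Big[\sigma(\langle\mathbf w_{j,r},\tilde{\mathbf x}_i^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\tilde{\mathbf x}_i^{(2)}\rangle)\Big],\qquad f(G)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m jZ_{j,r}(G).
$$

The weights start as independent $\mathcal N(0,\sigma_0^2\mathbf I_d)$ vectors. They follow gradient descent with step $\eta$ on $N^{-1}\sum_G\ell(y_Gf(G))$, where $\ell(z)=\log(1+e^{-z})$.

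Let $g(z)=-\ell'(z)=1/(1+e^z)$ and $g_G^{(t)}=g(y_Gf^{(t)}(G))$. To compare initial scales at equal training performance, fix $\varepsilon\in(0,1/2)$ and define

$$
\mathcal E^{(t)}=\frac1N\sum_Gg_G^{(t)},\qquad t_\varepsilon=\min\{t:\mathcal E^{(t)}\le\varepsilon\}.
$$

This surrogate error (Cao & Gu, 2020) is the mean probability assigned to the wrong label. The training error rate is at most $2\mathcal E^{(t)}$.

### 2.3. Feature Learning

We use centered KTA (Cristianini et al., 2001; Wen et al., 2026) in the limit of a large test set:

$$
\mathrm{KTA}=\frac{\|\operatorname{Cov}(\mathbf Z,y)\|_2^2}{\|\operatorname{Cov}(\mathbf Z)\|_F}\in[0,1].
$$

The covariances are over a fresh graph, with the weights held fixed.

## 3. Theoretical Results

We first specify the model, then define the limiting dynamics, and finally state the phase transition.

### 3.1. Assumptions

**(1) Node-level.** Node $i$ has a type $z_i\in\{\pm1\}$ and feature $[z_i\boldsymbol\mu,\boldsymbol\xi_i]$. The noise vectors are independent with law $\mathcal N(0,\sigma_p^2(\mathbf I-\boldsymbol\mu\boldsymbol\mu^\top/\|\boldsymbol\mu\|_2^2))$. Let $\mathrm{SNR}=\|\boldsymbol\mu\|_2/(\sigma_p\sqrt d)$.

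**(2) Graph-level.** The label is uniform. Independently of it, a *shape* $\nu=(\nu_1,\nu_2)$ is drawn from a fixed law $\Pi$ with compact support $\mathcal S\subset\{\nu_1>\nu_2>0\}$. The graph has a block $V_1^G$ of $\lceil\nu_1n\rceil$ nodes of type $y_G$, and a block $V_2^G$ of $\lceil\nu_2n\rceil$ nodes of type $-y_G$. Edges are independent, with probability $p$ within blocks and $s$ between them. The ratio $\Xi=(p-s)/(p+s)\in(-1,1)$ is fixed, and $D=n(p+s)$.

For $k,l\in\{1,2\}$, let $Q_{kl}=(1+\Xi)/2$ if $k=l$ and $Q_{kl}=(1-\Xi)/2$ otherwise. Define

$$
\bar D_k=\sum_lQ_{kl}\nu_l,\qquad R_{kl}=\frac{Q_{kl}\nu_l}{\bar D_k},\qquad\zeta_k=R_{k1}-R_{k2},
$$

$$
\kappa_\nu^\pm=\sum_k\nu_k\sigma(\pm\zeta_k),\qquad\kappa_\nu=\kappa_\nu^+-\kappa_\nu^-.
$$

**(3) Model-level.** A typical initial noise preactivation and the largest initial signal projection have respective scales

$$
\tau=\sigma_0\sigma_p\sqrt{d/D},\qquad a_*=\sigma_0\|\boldsymbol\mu\|_2\sqrt{2\log m}.
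$$

The coordinates of the phase diagram are

$$
\beta_n=n\tau^q,\qquad\lambda_n=\frac{q(q-2)}2\,Nn\,\mathrm{SNR}^q\,(2D\log m)^{(q-2)/2}.
$$

Only $\beta_n$ depends on the initial scale.

**Assumption 3.1.**

1. $L^{q+1}\ll D\ll n/L^q$ and $d\gg N^2n^2L/D$.
2. $\kappa_\nu>0$ for all $\nu\in\mathcal S$.
3. $\eta\le C\min\{(n\|\boldsymbol\mu\|_2^2)^{-1},(\sigma_p^2d(1+\tau^{q-2}))^{-1}\}$ and $\sigma_0\|\boldsymbol\mu\|_2\ge e^{-o(n)}$.
4. $\beta_n\to\beta\in[0,\infty]$ and $\lambda_n\to\lambda\in[0,\infty]$. If $\lambda=\infty$, we require $\beta<\infty$ and $na_*^q\to0$.

Condition 2 is automatic under homophily. Indeed, $\zeta_1$ and $\zeta_2$ equal $\tanh\big(\frac12\log\frac{\nu_1}{\nu_2}\pm\frac12\log\frac ps\big)$, so $p\ge s$ gives $\zeta_1\ge|\zeta_2|$ and $\zeta_1>0$. It also holds for heterophilic graphs with $s/p<\nu_1/\nu_2$, where both $\zeta_k$ are positive.

### 3.2. The Limiting Dynamics

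Let $\omega$ be a standard normal variable. For $\boldsymbol\varphi\in\mathbb R^2$, put

$$
\Phi_\nu(\boldsymbol\varphi)=\sum_k\nu_k\,\mathbb E\,\sigma\big((\mathbf R\boldsymbol\varphi)_k+\omega/\sqrt{\bar D_k}\big).
$$

Noise memorization is described by

$$
\boldsymbol\varphi_\nu'=\operatorname{diag}(\nu)^{-1}\nabla\Phi_\nu(\boldsymbol\varphi_\nu),\qquad\boldsymbol\varphi_\nu(0)=0.\tag{1}
$$

The solution exists on $(-\infty,T_\nu)$ and blows up at a finite time $T_\nu$ (Lemma A.1). Define

$$
h_\nu(\theta)=\Phi_\nu(\boldsymbol\varphi_\nu(\theta))-\Phi_\nu(\boldsymbol\varphi_\nu(-\theta)),\qquad T_*=\min_{\nu\in\mathcal S}T_\nu,\qquad\lambda_*=\frac1{T_*\,\mathbb E_\Pi\kappa_\nu}.
$$

Here $\theta$ represents the loss gradient that a graph has accumulated, and $\beta h_\nu(\theta)$ is the margin it has gained by memorization.

For $0<\beta<\infty$ and $\lambda<\infty$, let

$$
\vartheta_\nu'(u)=g\big(\beta h_\nu(\vartheta_\nu(u))\big),\qquad\vartheta_\nu(0)=0,
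$$

$$
J(u)=\lambda\,\mathbb E_\Pi[\kappa_\nu\vartheta_\nu(u)],\qquad\mathcal E(u)=\mathbb E_\Pi\,g\big(\beta h_\nu(\vartheta_\nu(u))\big).
$$

Let $u_*$ solve $J(u_*)=1$, with $u_*=\infty$ if there is no solution. The **critical error** is $\mathcal E_c=\mathcal E(u_*)$, where $\mathcal E(\infty)=0$.

On the edges of the diagram, set $\mathcal E_c=0$ if $\beta=\infty$. Set $\mathcal E_c=1/2$ if $\lambda=\infty$, or if $\beta=0$ and $\lambda>\lambda_*$. The remaining case, $\beta=0$ and $\lambda\le\lambda_*$, is treated separately below.

### 3.3. Feature Learning Stops at a Critical Initial Scale

We use the signal-noise decomposition of Cao et al. (2022), in which $i$ runs over all training nodes:

$$
\mathbf w_{j,r}^{(t)}=\mathbf w_{j,r}^{(0)}+j\gamma_{j,r}^{(t)}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|_2^2}+\sum_i\rho_{j,r,i}^{(t)}\frac{\boldsymbol\xi_i}{\|\boldsymbol\xi_i\|_2^2}.
$$

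The *leader* of class $j$ is the neuron $r_j$ that maximizes $j\langle\mathbf w_{j,r}^{(0)},\boldsymbol\mu\rangle$.

**Theorem 3.2 (Exact phase boundary).** *Under Assumption 3.1, the following hold with high probability.*

**(a) Feature learning.** *If $\varepsilon<\mathcal E_c$, then $t_\varepsilon<\infty$, and all noise coefficients satisfy $|\rho_{j,r,i}^{(t)}|\le C\tau$ for $t\le t_\varepsilon$. At time $t_\varepsilon$,*

$$
\max_j\gamma_{j,r_j}\ge c\Big(\frac{(\mathcal E_c-\varepsilon)m}n\Big)^{1/q},\qquad\max_{j,\ r\ne r_j}|\gamma_{j,r}|\le Ca_*(\log m)^{2/(q-2)},
$$

$$
\mathrm{KTA}\ge K_\Pi-o(1),\qquad K_\Pi:=\frac{(\mathbb E_\Pi\kappa_\nu)^2}{\mathbb E_\Pi\kappa_\nu^2+\operatorname{Var}_\Pi(\kappa_\nu^++\kappa_\nu^-)}>0.
$$

*For sufficiently small $\varepsilon$, both leaders satisfy $\gamma_{j,r_j}\ge c\big(\frac mn\log\frac1\varepsilon\big)^{1/q}$, with $c$ independent of $\varepsilon$.*

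**(b) Memorization.** *If $\varepsilon>\mathcal E_c$, then $t_\varepsilon<\infty$, and for all $t\le t_\varepsilon$,*

$$
\max_{j,r}|\gamma_{j,r}^{(t)}|\le Ca_*,\qquad\mathrm{KTA}^{(t)}=o(\sqrt m/N^2).
$$

**(c) Necessity of the threshold.** *If $\beta=0$ and $\lambda\le\lambda_*$, then for each fixed $K$, every time $t$ with $\max_{j,r}\gamma_{j,r}^{(t)}\ge2$ has $\max_{j,r,i}|\rho_{j,r,i}^{(t)}|>K\tau$.*

When the graphs share one shape, $K_\Pi=1$ and the boundary can be solved for $\sigma_0$. We then omit the subscript $\nu$.

**Corollary 3.3 (Zero-one law for KTA).** *Let $\Pi$ be a point mass, $m=O(N^4)$ and $\lambda_n\to\lambda<\infty$, and assume conditions 1–3. If $\lambda>\lambda_*=1/(\kappa T)$, define*

$$
\sigma_c=\frac1{\sigma_p}\sqrt{\frac Dd}\left(\frac{\log((1-\varepsilon)/\varepsilon)}{n\,h(1/(\kappa\lambda))}\right)^{1/q}.
$$

*Then, in probability,*

$$
\mathrm{KTA}^{(t_\varepsilon)}\longrightarrow\begin{cases}1,&\limsup\sigma_0/\sigma_c<1,\\0,&\liminf\sigma_0/\sigma_c>1.\end{cases}
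$$

*If $\lambda\le\lambda_*$, the limit is 0 whenever $\liminf\beta_n>0$.*

*Remark 3.4 (Comparison).* Theorem 4.1 of Wen et al. asserts a time at which each class has a neuron with $\gamma\ge2$, while all $|\rho|\le C\tau$. Its hypotheses place it in the corner $(\beta,\lambda)=(0,\infty)$. A neuron with $\gamma=2$ contributes order $n/m$ to a margin, so the level 2 corresponds to bounded margins when $n=O(m)$. In that case, at $\beta=0$, parts (a) and (c) show that their conclusion holds **if and only if $\lambda>\lambda_*$**. Table 1 summarizes the other differences.

*Table 1.* Comparison with the earlier theorem.

| | Wen et al. (2026) | Theorem 3.2 |
|---|---|---|
| Signal strength | $\lambda_n\ge\mathrm{polylog}$ suffices | Exact threshold $\lambda_*$ |
| Initial scale | $\tau$ at most $\tilde O(m^{-2/(q-2)}n^{-1})$ | Both sides of the transition at $\tau\asymp n^{-1/q}$ |
| Test KTA | Not estimated | Bounded in both phases |
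| Dimension | At least $N^2m^2n^4$ | $d\gg N^2n^2L/D$ |
| Degree | $D\gtrsim\sqrt{n\log n}$ | $L^{q+1}\ll D\ll n/L^q$ |
| Loss gradient | Assumed bounded below | No assumption |

*Remark 3.5 (Scope).* Exact constants require a distribution of shapes, whereas Wen et al. use worst-case bounds on size and composition. They also allow constant edge probabilities. For those we prove part (a) in the strong-signal corner (Remark A.8), but not the exact boundary. We make no claim about KTA in case (c), at $\varepsilon=\mathcal E_c$, or as $t\to\infty$.

## 4. Related Works

**GNN Feature Learning** The closest work is Wen et al. (2026), whose model and question we adopt. It builds on Huang et al. (2025), who give a sufficient signal condition for node classification and show that graph convolution slows memorization. Equation (1) quantifies that effect exactly for graph classification. Du et al. (2019) and Yang et al. (2024) study GNN training through tangent kernels.

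**Feature Learning** Cao et al. (2022) locate the signal-noise threshold for polynomial ReLU convolutional networks up to logarithmic factors. Kou et al. (2023) treat ReLU networks, and Shang et al. (2024) give nearly matching conditions involving the initial scale of the output layer. Yeom et al. (2026) and Xiang & Chakraborty (2026) study initialization and alignment under gradient flow for ReLU networks on non-graph data.

Several ideas used here come from this literature. Moroshko et al. (2020) show that initial scale and training accuracy jointly determine the regime of diagonal linear networks, and Lyu et al. (2024) prove a sharp transition in time. Expressing weights through accumulated loss gradients appears in Woodworth et al. (2020) and Moroshko et al. (2020). The advantage of the best-initialized neurons under superquadratic growth appears in Allen-Zhu & Li (2023) and Kumar & Haupt (2025). Our additional ingredient is that neighborhood averaging makes memorization asymptotically deterministic, which yields the exact constants.

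## 5. Conclusion

We located the boundary between signal learning and memorization for a two-layer GCN and proved that test KTA detects it. For graphs of a common shape, a sweep over scales of order $\tau\asymp n^{-1/q}$ produces a drop from 1 to 0 exactly when $\lambda>\lambda_*$. Otherwise it produces a flat curve at 0. Finding the corresponding boundary for dense graphs and for attention layers remains open.

## Impact Statement

This is a mathematical study of a synthetic learning problem, and we foresee no direct societal risk.

## A. Proofs

Appendix A.1 collects properties of the limit system and of the random data. Appendix A.2 expresses the coefficients through accumulated loss gradients. Appendix A.3 estimates KTA and proves the main results.

**Mathematical Notations** We work on events of probability $1-o(1)$. Error terms are uniform over the neurons, graphs, nodes and steps under discussion. The shape of $G$ is $\nu_G$.

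Put $a_{j,r}=j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle$, so that $\gamma_{j,r}^{(t)}=a_{j,r}^{(t)}-a_{j,r}^{(0)}$. Let $\mathbf v_{j,r}$ be the component of $\mathbf w_{j,r}$ orthogonal to $\boldsymbol\mu$, and let $U_{j,r,i}=\langle\mathbf v_{j,r},\tilde{\boldsymbol\xi}_i\rangle/\tau$. Split each margin according to the two feature components as $y_Gf(G)=M_G^{\rm sig}+M_G^{\rm noi}$. Define

$$
\kappa_G^\pm=\frac1n\sum_{i\in V^G}\sigma(\pm y_G\tilde z_i),\qquad\hat\eta=\frac{\eta\sigma_p^2d\,\tau^{q-2}}{Nm},\qquad\theta_G^{(t)}=\hat\eta\sum_{t'<t}g_G^{(t')}.
$$

We call $\theta_G$ the *clock* of $G$. Direct substitution gives

$$
\lambda_n\hat\eta=\frac{q(q-2)}2\,\frac{\eta n\|\boldsymbol\mu\|_2^2a_*^{q-2}}m,\qquad\frac{na_*^q}{\beta_n}=\frac{4\lambda_nD\log m}{q(q-2)Nn}.\tag{2}
$$

By Assumption 3.1, both $\hat\eta$ and $\lambda_n\hat\eta$ are $O(1/m)$. Moreover, $na_*^q=o(\beta_n)$ if $\lambda<\infty$, and $na_*^q=o(1)$ if $\beta<\infty$.

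### A.1. Preliminary Lemmas

**Lemma A.1.**

1. *The solution of (1) exists on $(-\infty,T_\nu)$, and $0<T_*\le T_\nu\le C$, with the minimum $T_*$ attained. For $0\le\theta<T_\nu$, we have $\|\boldsymbol\varphi_\nu(-\theta)\|_\infty\le\|\boldsymbol\varphi_\nu(\theta)\|_\infty$ and $h_\nu'(\theta)\ge c$. Both $\|\boldsymbol\varphi_\nu(\theta)\|_\infty$ and $h_\nu(\theta)$ increase to infinity as $\theta\uparrow T_\nu$.*
2. *If $0<\beta<\infty$, then $\vartheta_\nu$ exists for all $u\ge0$, and $\mathcal E(u)$ decreases continuously to 0.*
3. *Let $\beta<\infty$ and fix $u_1<\infty$. If $\beta=0$, put $\vartheta_\nu(u)=u/2$ and require $u_1<2T_*$. There are $\delta_0,K>0$ such that $\vartheta_\nu(u_1)+\delta_0<T_\nu$ and $\|\boldsymbol\varphi_\nu(\vartheta_\nu(u_1)+\delta_0)\|_\infty\le K$ for all $\nu\in\mathcal S$.*

*Proof.* The vector field in (1) is

$$
b_\nu(\boldsymbol\varphi)_l=\sum_k\frac{Q_{kl}\nu_k}{\bar D_k}\,\mathbb E\,\sigma'\big((\mathbf R\boldsymbol\varphi)_k+\omega/\sqrt{\bar D_k}\big).
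$$

It is smooth in $(\nu,\boldsymbol\varphi)$, positive, and increasing in each coordinate of $\boldsymbol\varphi$. Coordinatewise, the backward speed is therefore at most $b_\nu(0)$ and the forward speed is at least $b_\nu(0)$. This gives backward existence and the norm comparison.

On the positive quadrant, $b_\nu(\boldsymbol\varphi)_l\ge c(1+\|\boldsymbol\varphi\|_1^{q-1})$. Since $q>2$, blow-up occurs by a uniformly bounded time. By continuous dependence on parameters, $T_\nu$ is lower semicontinuous, so it attains a positive minimum. Also,

$$
h_\nu'(\theta)=\sum_l\nu_l\big[\varphi_{\nu,l}'(\theta)^2+\varphi_{\nu,l}'(-\theta)^2\big]\ge c\|\boldsymbol\varphi_\nu'(\theta)\|_2^2\ge c.
$$

Finally, $\Phi_\nu(\boldsymbol\varphi_\nu(\theta))\to\infty$, while $\Phi_\nu(\boldsymbol\varphi_\nu(-\theta))\le\Phi_\nu(0)$. This proves part 1.

For $\beta>0$,

$$
\frac{d}{du}\ell(\beta h_\nu(\vartheta_\nu))=-\beta(\vartheta_\nu')^2h_\nu'(\vartheta_\nu)\le-c\beta\Big\|\frac d{du}\boldsymbol\varphi_\nu(\vartheta_\nu)\Big\|_2^2.
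$$

Integration and Cauchy–Schwarz give $\|\boldsymbol\varphi_\nu(\vartheta_\nu(u))\|_2\le C\sqrt{u/\beta}$, and hence global existence. The limit of $\vartheta_\nu$ must be $T_\nu$, since otherwise its derivative would stay bounded below. Part 2 follows by bounded convergence.

In part 3, $\boldsymbol\varphi_\nu(\vartheta_\nu(u_1))$ is uniformly bounded, by the last estimate if $\beta>0$ and by compactness if $\beta=0$. The field is bounded on bounded sets, so the solutions remain bounded for a uniform additional time. ∎

**Lemma A.2.** *With high probability, the following hold.*

1. *For $i\in V_k^G$, we have $|\mathcal N(i)\cap V_l^G|=D(Q_{kl}\nu_l+o(1))$, where $\nu=\nu_G$. Hence $D_i=D(\bar D_k+o(1))$ and $\kappa_G^\pm=\kappa_{\nu_G}^\pm+o(1)$. Distinct nodes share at most $C(D^2/n+L)$ neighbors.*
2. *The quantities $E_{ii'}=\langle\tilde{\boldsymbol\xi}_i,\boldsymbol\xi_{i'}\rangle/(\sigma_p^2d)-\mathbb 1\{i'\in\mathcal N(i)\}/D_i$ satisfy $\max_i\sum_{i'}|E_{ii'}|=o(1)$. The matrix of all training noise vectors has operator norm at most $C\sigma_p\sqrt d$.*
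3. *$\|\mathbf v_{j,r}^{(0)}\|_2=(1+o(1))\sigma_0\sqrt d$ and $|U_{j,r,i}^{(0)}|\le C\sqrt L$.*
4. *Both $a_{j,r_j}^{(0)}/a_*$ and $\max_r|a_{j,r}^{(0)}|/a_*$ equal $1+o(1)$. For $r\ne r_j$, we have $a_{j,r_j}^{(0)}-a_{j,r}^{(0)}\ge a_*/\log^2m$. At most $m^{4/5}$ neurons have $a_{j,r}^{(0)}>a_*/2$.*

*Proof.* Part 1 follows from Chernoff bounds, $D\gg L$, and a union bound over $O(Nn^2)$ events.

Chi-squared tails give $\|\boldsymbol\xi_{i'}\|_2^2/(\sigma_p^2d)=1+O(\sqrt{L/d})$ for all nodes. Given $\boldsymbol\xi_{i'}$, the contribution of $\mathcal N(i)\setminus\{i'\}$ to $E_{ii'}$ is centered Gaussian with variance $O(1/(dD))$. Thus all $|E_{ii'}|\le C\sqrt{L/(dD)}$, and the row sums are $O(Nn\sqrt{L/(dD)})=o(1)$. A standard Gaussian $d\times M$ matrix has norm at most $C(\sqrt d+\sqrt M)$ with high probability (Vershynin, 2018). Since $d\gg Nn$, part 2 follows.

Part 3 follows from chi-squared and Gaussian tails.

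For part 4, the two largest of $m$ independent standard normals, $X_1\ge X_2$, satisfy $X_1/\sqrt{2\log m}\to1$ in probability, and $\sqrt{2\log m}\,(X_1-X_2)$ converges in law to a unit exponential (Leadbetter et al., 1983). Together with symmetry, this gives the first two claims. The expected number of projections above $a_*/2$ is $O(m^{3/4})$, so Markov's inequality gives the last. ∎

**Lemma A.3.** *Fix $K$. With high probability, uniformly over neurons, $|x|\le K$, $\psi\in\{\sigma,\sigma'\}$, and sets $S=V_k^G$ or $S=\mathcal N(i')\cap V_k^G$ with $i'\in V^G$,*

$$
\frac1{|S|}\sum_{i\in S}\psi(x+U_{j,r,i}^{(0)})=\mathbb E\,\psi\big(x+\omega/\sqrt{\bar D_k}\big)+o(1).
$$

*Proof.* Condition on the edges and initial weights. The vector $(U_{j,r,i}^{(0)})_{i\in S}$ is centered Gaussian, with covariance

$$
(1+o(1))\,\frac{D\,|\mathcal N(i)\cap\mathcal N(i'')|}{D_iD_{i''}}
$$

between coordinates $i$ and $i''$. Put $\varrho=D/n+L/D$. The diagonal entries are $1/\bar D_k+o(1)$, and the other entries are $O(\varrho)$. Since $|S|\ge cD$, the row sums bound the operator norm by $C|S|\varrho$.

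Clip each coordinate to $[-C\sqrt L,C\sqrt L]$. With high probability this changes no coordinate, and it changes the mean of the average by $o(1)$. As a function of a standard Gaussian vector, the clipped average is $CL^{(q-1)/2}\sqrt\varrho$-Lipschitz. Gaussian concentration bounds its deviation by $C\sqrt{\varrho L^q}=o(1)$, except with probability $e^{-10L}$.

Take a union bound over the $O(mNn)$ choices of neuron and set, and over a finite grid of shifts. The averages are monotone in $x$, and their limits are uniformly Lipschitz on bounded intervals. Refining the grid proves uniformity in $x$. ∎

### A.2. Coefficient Analysis

The first lemma shows that each graph follows (1) on its own clock.

**Lemma A.4 (Noise).** *Fix $K$. At every step at which $\theta_G<T_{\nu_G}$ and $\|\boldsymbol\varphi_{\nu_G}(\theta_G)\|_\infty\le K$ for all $G$,*

$$
\frac{\rho_{j,r,i}}\tau=\varphi_{\nu_G,l}(jy_G\theta_G)+o(1)\quad(i\in V_l^G),
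$$

$$
M_G^{\rm noi}=\beta_n\big(h_{\nu_G}(\theta_G)+o(1)\big),\qquad\|\mathbf v_{j,r}\|_2=(1+o(1))\sigma_0\sqrt d.
$$

*In addition, each $|\rho_{j,r,i}^{(t)}|$ is nondecreasing for all $t\ge0$.*

*Proof.* Fix a neuron and omit its indices. Write

$$
\mathbf v^{(t)}=\mathbf v^{(0)}+\frac\tau{\sigma_p^2d}\sum_i\hat\rho_i^{(t)}\boldsymbol\xi_i,\qquad\text{so that}\qquad\rho_i=\tau\hat\rho_i\,\frac{\|\boldsymbol\xi_i\|_2^2}{\sigma_p^2d}=(1+o(1))\tau\hat\rho_i.
$$

For nodes of $G$, gradient descent gives exactly

$$
\hat\rho_{i'}^{(t+1)}=\hat\rho_{i'}^{(t)}+jy_G\hat\eta g_G^{(t)}\sum_{i\in\mathcal N(i')}\frac{\sigma'(U_i^{(t)})}{D_i},\tag{3}
$$

$$
U_i^{(t)}=U_i^{(0)}+\frac1{D_i}\sum_{i'\in\mathcal N(i)}\hat\rho_{i'}^{(t)}+\sum_{i'}E_{ii'}\hat\rho_{i'}^{(t)}.\tag{4}
$$

The increments in (3) have a fixed sign, which proves monotonicity.

Clocks increase, so the hypothesis also holds at all earlier steps. Let $e_G^{(t)}$ be the largest value of $|\hat\rho_i^{(t)}-\varphi_{\nu_G,l}(jy_G\theta_G^{(t)})|$ over $l$ and $i\in V_l^G$. Suppose that all $e_G^{(t)}\le1$, and abbreviate $\boldsymbol\varphi=\boldsymbol\varphi_{\nu_G}(jy_G\theta_G^{(t)})$. By (4) and Lemma A.2,

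$$
\big|U_i^{(t)}-U_i^{(0)}-(\mathbf R\boldsymbol\varphi)_k\big|\le e_G^{(t)}+o(1)\qquad(i\in V_k^G).\tag{5}
$$

Since $\sigma'$ is monotone, we can bound each term in (3) above and below using the two extreme shifts in (5). Lemma A.3 then shows that, for $i'\in V_l^G$, the sum in (3) equals $b_{\nu_G}(\boldsymbol\varphi)_l+O(e_G^{(t)})+o(1)$. Comparing with a Taylor step of (1) gives

$$
e_G^{(t+1)}\le e_G^{(t)}+(\theta_G^{(t+1)}-\theta_G^{(t)})\big(Ce_G^{(t)}+o(1)\big).
$$

As $e_G^{(0)}=0$ and $\theta_G\le C$, Grönwall's inequality yields $e_G=o(1)$. This closes the induction and proves the coefficient formula.

Applying the same upper and lower bounds to $\sigma$ gives

$$
\frac1n\sum_{i\in V^G}\sigma(U_i)=\Phi_{\nu_G}(\boldsymbol\varphi_{\nu_G}(jy_G\theta_G))+o(1).
$$

Summing over neurons with weights $jy_G\beta_n/m$ proves the margin formula. Finally, the operator norm bound in Lemma A.2 gives $\|\mathbf v^{(t)}-\mathbf v^{(0)}\|_2\le C\sigma_0\sqrt{Nn/D}=o(\sigma_0\sqrt d)$. ∎

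For the signal, define $Y_{j,r}=(|a_{j,r}|/a_*)^{2-q}$ and

$$
H_j^{(t)}=\frac1N\Big(\sum_{y_G=j}g_G^{(t)}\kappa_G^+-\sum_{y_G=-j}g_G^{(t)}\kappa_G^-\Big),
$$

$$
I_j^{(t)}=2\lambda_n\hat\eta\sum_{t'<t}H_j^{(t')}=\frac{2\lambda_n}N\Big(\sum_{y_G=j}\kappa_G^+\theta_G^{(t)}-\sum_{y_G=-j}\kappa_G^-\theta_G^{(t)}\Big).
$$

**Lemma A.5 (Signal).** *Fix $K$, and let $\lambda_n\hat\eta t\le K$.*

1. *Suppose all $|a_{j,r}^{(t')}|\le\max\{m^{1/q},Ka_*\}$ for $t'<t$. Then each of these steps multiplies $a_{j,r}$ by $1+O(m^{-2/q})$, and*

$$
Y_{j,r}^{(t)}=Y_{j,r}^{(0)}+O(m^{-2/q})+\begin{cases}-I_j^{(t)},&a_{j,r}^{(0)}>0,\\ I_{-j}^{(t)},&a_{j,r}^{(0)}<0.\end{cases}\tag{6}
$$

2. *Suppose instead that $|I_j^{(t')}|\le1-\delta$ for both $j$ and all $t'\le t$, where $\delta>0$ is fixed. Then, through step $t$, all $|a_{j,r}|\le C_\delta a_*$ and all $|M_G^{\rm sig}|\le C_\delta na_*^q$.*

*Proof.* Projecting the update onto $j\boldsymbol\mu$ gives

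$$
a_{j,r}^{(t+1)}-a_{j,r}^{(t)}=\frac{\eta\|\boldsymbol\mu\|_2^2}{Nm}\sum_Gg_G^{(t)}y_G\sum_{i\in V^G}\sigma'(ja_{j,r}^{(t)}\tilde z_i)\tilde z_i.
$$

By homogeneity and (2), this reads $a^{(t+1)}=a^{(t)}(1+x)$, where

$$
x=\frac{2\lambda_n\hat\eta}{(q-2)Y^{(t)}}\cdot\begin{cases}H_j^{(t)},&a^{(t)}>0,\\-H_{-j}^{(t)},&a^{(t)}<0.\end{cases}\tag{7}
$$

We have $|H_j|\le C$. If $|a|\le Ka_*$, then $|x|\le C\lambda_n\hat\eta=O(1/m)$. If $|a|\le m^{1/q}$, then $|x|\le C\eta n\|\boldsymbol\mu\|_2^2|a|^{q-2}/m=O(m^{-2/q})$. Thus signs are preserved, and

$$
Y^{(t+1)}=Y^{(t)}(1+x)^{2-q}=Y^{(t)}-(q-2)xY^{(t)}+O(\lambda_n\hat\eta\,m^{-2/q}).
$$

Summing proves (6).

For part 2, Lemma A.2 gives $Y^{(0)}\ge1-o(1)$. Enlarge $K$ to exceed $(2/\delta)^{1/(q-2)}$. Induction using (6) then gives $Y^{(t')}\ge\delta/2$, which bounds the projections. The margin bound follows from $|\tilde z_i|\le1$. ∎

We next determine the clocks when $\beta<\infty$. If $\lambda=\infty$, the signal evolves on a faster time scale, so we use the following common notation.

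- If $\lambda<\infty$, put $\chi=1$ and $M_\nu(u)=\beta h_\nu(\vartheta_\nu(u))$. For $\beta=0$, this means $\vartheta_\nu(u)=u/2$ and $M_\nu=0$.
- If $\lambda=\infty$, put $\chi=\lambda_n$, $\vartheta_\nu(u)=u/2$ and $M_\nu=0$.

In both cases, set

$$
u_t=\chi\hat\eta t,\qquad J(u)=\big(\lim\lambda_n/\chi\big)\,\mathbb E_\Pi[\kappa_\nu\vartheta_\nu(u)],\qquad\mathcal E(u)=\mathbb E_\Pi\,g(M_\nu(u)).
$$

Define $u_*$ by $J(u_*)=1$ as before. Then $\vartheta_\nu'=g(M_\nu)$, $\chi\hat\eta=o(1)$, and $\mathcal E_c=\mathcal E(u_*)$ whenever $\mathcal E_c$ is defined.

Call $u_1<\infty$ *admissible* unless $\beta=0$, $\lambda<\infty$ and $u_1\ge2T_*$. For admissible $u_1$, there is $\delta_0>0$ with the following property. If $u\le u_1$ and

$$
\Delta:=\max_G|\chi\theta_G^{(t)}-\vartheta_{\nu_G}(u)|\le\delta_0,
$$

then Lemma A.4 applies at step $t$, and

$$
M_G^{\rm noi}=M_{\nu_G}(u)+O(\Delta)+o(1),\qquad I_j^{(t)}=J(u)+O(\Delta)+o(1).\tag{8}
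$$

For $\lambda<\infty$, the first estimate follows from Lemmas A.1(3) and A.4. For $\lambda=\infty$, it follows from Lemma A.4 and $\theta_G=o(1)$. The second follows from Lemma A.2(1) and the law of large numbers within each class. That convergence is uniform in $u$ because the $\vartheta_\nu$ are 1-Lipschitz.

**Lemma A.6 (Clocks).** *Let $\beta<\infty$, and let $u_1<u_*$ be admissible. Uniformly for $u_t\le u_1$,*

$$
\chi\theta_G^{(t)}=\vartheta_{\nu_G}(u_t)+o(1),\qquad|a_{j,r}^{(t)}|\le Ca_*,\qquad\mathcal E^{(t)}=\mathcal E(u_t)+o(1).
$$

*Proof.* Let $\Delta_t=\max_G|\chi\theta_G^{(t)}-\vartheta_{\nu_G}(u_t)|$. While these errors remain below a sufficiently small constant, (8) and $J(u_1)<1$ keep $|I_j|$ bounded away from 1. Lemma A.5(2) then gives $|a_{j,r}|\le Ca_*$ and $M_G^{\rm sig}=o(1)$. Consequently,

$$
g_G^{(t)}=g(M_{\nu_G}(u_t))+O(\Delta_t)+o(1),\qquad\Delta_{t+1}\le\Delta_t+\chi\hat\eta\big(C\Delta_t+o(1)\big).
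$$

Grönwall's inequality gives $\Delta_t=o(1)$ and closes the induction. The last claim follows from the law of large numbers, uniformly because the $M_\nu$ are uniformly Lipschitz on $[0,u_1]$. ∎

### A.3. Feature Learning versus Noise Memorization

**Lemma A.7 (KTA).** *Suppose all $\|\mathbf v_{j,r}\|_2=(1+o(1))\sigma_0\sqrt d$, and put $A^2=n^2\sum_{j,r}|a_{j,r}|^{2q}$. Then*

$$
\mathrm{KTA}\le\frac{CA^2n}{\sqrt m\,\beta_n^2D}.
$$

*If also $\beta_n\sqrt m=o(A)$, then $\mathrm{KTA}\ge K_\Pi-o(1)$.*

*Proof.* For a test graph, split $\mathbf Z=\mathbf Z^{\rm sig}+\mathbf Z^{\rm noi}$. Then

$$
Z_{j,r}^{\rm sig}=\frac{n|a_{j,r}|^q}2\Big[\kappa_G^++\kappa_G^-+jy_G\operatorname{sign}(a_{j,r})(\kappa_G^+-\kappa_G^-)\Big].
$$

The variables $\kappa_G^\pm$ and $\mathbf Z^{\rm noi}$ are independent of $y_G$. The $\kappa_G^\pm$ are bounded and differ from $\kappa_{\nu_G}^\pm$ by $o(1)$ in probability. Therefore

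$$
\|\operatorname{Cov}(\mathbf Z,y)\|_2^2=\tfrac14A^2\big[(\mathbb E_\Pi\kappa_\nu)^2+o(1)\big],\tag{9}
$$

$$
\operatorname{tr}\operatorname{Cov}(\mathbf Z^{\rm sig})=\tfrac14A^2\big[\mathbb E_\Pi\kappa_\nu^2+\operatorname{Var}_\Pi(\kappa_\nu^++\kappa_\nu^-)+o(1)\big].\tag{10}
$$

Given the test graph's edges and types, $U_{j,r,i}$ is centered Gaussian with variance $(1+o(1))D/D_i$. Since $D_i\ge1$ and $\mathbb P(D_i<cD)\le e^{-cD}$, we have $\mathbb E(D/D_i)^q\le C$. Hence $\mathbb E(Z_{j,r}^{\rm noi})^2\le C\beta_n^2$. By Minkowski's inequality,

$$
\|\operatorname{Cov}(\mathbf Z)\|_F\le\operatorname{tr}\operatorname{Cov}(\mathbf Z)\le\Big(\sqrt{\operatorname{tr}\operatorname{Cov}(\mathbf Z^{\rm sig})}+C\beta_n\sqrt m\Big)^2.
$$

Together with (9) and (10), this proves the lower bound.

For the upper bound, condition on edges and types with all $D_i\asymp D$, an event of probability $1-o(1)$. Fix a neuron and let

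$$
\bar\omega=\frac{\sum_i\langle\mathbf v,\boldsymbol\xi_i\rangle}{\sigma_p\|\mathbf v\|_2\sqrt{|V^G|}}.
$$

This variable is standard normal, and $\operatorname{Cov}(U_i,\bar\omega)=(1+o(1))\sqrt{D/|V^G|}$. Gaussian integration by parts gives

$$
\operatorname{Cov}(Z_{j,r},\bar\omega)=\tau^q\sum_i\mathbb E\sigma'(U_i)\operatorname{Cov}(U_i,\bar\omega)\ge c\beta_n\sqrt{D/n}.
$$

Cauchy–Schwarz and the law of total variance now yield $\operatorname{Var}(Z_{j,r})\ge c\beta_n^2D/n$ unconditionally. The diagonal entries alone give $\|\operatorname{Cov}(\mathbf Z)\|_F\ge c\sqrt m\,\beta_n^2D/n$. Combine this with (9). ∎

**Proof of Theorem 3.2(a).** Here $\beta<\infty$, $\lambda>0$, and $u_*$ is finite and admissible. Choose a small constant $\delta>0$, and set

$$
t_1=\Big\lfloor\frac{u_*-\delta^2}{\chi\hat\eta}\Big\rfloor,\qquad t_2=\Big\lfloor\frac{u_*+\delta}{\chi\hat\eta}\Big\rfloor.
$$

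By Lemma A.6 and $\mathcal E(u)\ge\mathcal E_c>\varepsilon$ for $u\le u_*$, we have $t_\varepsilon>t_1$. All projections $a_{j,r}$ are $o(1)$ through step $t_1$.

Each $\chi\theta_G$ increases by at most $\chi\hat\eta$ per step. Thus (8), with $u=u_*$, gives throughout $[t_1,t_2]$

$$
M_G^{\rm noi}=M_{\nu_G}(u_*)+O(\delta),\qquad I_j=1+O(\delta)>0.\tag{11}
$$

It also gives $I_j^{(t_1)}\ge1-C\delta^2$. These constants do not depend on $\delta$ or $\varepsilon$. Lemma A.4 applies through step $t_2$, so all $|\rho_{j,r,i}|\le C\tau$ until then.

*Step 1: Only the leaders grow.* Let $t\in[t_1,t_2]$, and suppose that all earlier projections are at most $m^{1/q}$ in absolute value. Then (6) holds at step $t$.

Initially negative neurons have $Y\ge1-o(1)$, because $I_{-j}>0$. For an initially positive neuron $r\ne r_j$, subtract the leader's equation and use $Y_{j,r_j}^{(t)}>0$ to obtain

$$
Y_{j,r}^{(t)}\ge Y_{j,r}^{(0)}-Y_{j,r_j}^{(0)}-O(m^{-2/q}).
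$$

By Lemma A.2(4), this is at least $c/\log^2m$, and it is at least $c$ for all but $m^{4/5}$ neurons. Hence

$$
\max_{r\ne r_j}|a_{j,r}|\le Ca_*(\log m)^{2/(q-2)},\qquad\frac nm\sum_{r\ne r_j}|a_{j,r}|^q\le Cna_*^q=o(1).\tag{12}
$$

Put $B_j=na_{j,r_j}^q/m$ and $B=\max_jB_j$. For a graph with label $j$, it follows that

$$
M_G^{\rm sig}=\kappa_G^+B_j-\kappa_G^-B_{-j}+o(1).\tag{13}
$$

*Step 2: The bound $m^{1/q}$ persists.* We argue by induction on $t$. By (12), it suffices to keep $B\le n$. Under the induction hypothesis, each step changes each $B_j$ by a factor $1+o(1)$.

Consider a step with $B^{(t)}\ge n/4$ and $B^{(t+1)}=B_j^{(t+1)}>B^{(t)}$. Then $B_j^{(t)}\ge(1-o(1))B^{(t)}$. Since $\kappa_G^+-\kappa_G^-\ge c$, equations (11) and (13) show that every graph of class $j$ has margin at least $cn$. Thus $H_j^{(t)}\le Ce^{-cn}$. By (7), the relative increase of $B$ is at most

$$
C\lambda_n\hat\eta\,(m^{1/q}/a_*)^{q-2}e^{-cn}\le\lambda_n\hat\eta\,e^{-cn/2}.
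$$

Here we used $a_*\ge e^{-o(n)}$ and $\log m=o(n)$. As $\lambda_n\hat\eta t_2=O(1)$, these relative increases sum to $o(1)$. Therefore $B\le(1+o(1))n/4$, which closes the induction. Equations (6), (12) and (13) hold throughout $[t_1,t_2]$.

*Step 3: The target is reached by $t_2$.* Positivity of the leaders' $Y$ values in (6) gives $I_j^{(t_2)}\le1+o(1)$. On the other hand,

$$
H_{+1}^{(t)}+H_{-1}^{(t)}=\frac1N\sum_Gg_G^{(t)}(\kappa_G^+-\kappa_G^-)\ge c\,\mathcal E^{(t)}.
$$

If $t_\varepsilon>t_2$, summation would give $I_{+1}^{(t_2)}+I_{-1}^{(t_2)}\ge2-C\delta^2+c\varepsilon\delta$. For small $\delta$ this is a contradiction. Hence $t_1<t_\varepsilon\le t_2$.

*Step 4: The signal supplies the missing margin.* At time $t_\varepsilon$, equations (11) and (13) give

$$
y_Gf(G)\le M_{\nu_G}(u_*)+C\delta+CB_{y_G}.\tag{14}
$$

Since $g$ is decreasing and Lipschitz, averaging yields $\varepsilon\ge\mathcal E_c-C\delta-CB-o(1)$. For small $\delta$, it follows that $B\ge c(\mathcal E_c-\varepsilon)$.

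Each class contains $(1/2+o(1))N$ graphs, so each has a graph with $g_G\le3\varepsilon$. For $\varepsilon<1/6$, that graph has margin at least $\log(1/(6\varepsilon))$. By (14), both $B_j\ge c\log(1/\varepsilon)$ once $\varepsilon$ is sufficiently small.

Now $\gamma_{j,r_j}=(mB_j/n)^{1/q}-O(a_*)$ and $a_*=o((m/n)^{1/q})$. This proves the bounds on the leaders, and (12) bounds the other neurons. Finally, $A\ge mB\gg\beta_n\sqrt m$, so Lemma A.7 proves the KTA bound. ∎

**Proof of Theorem 3.2(b).** Since $\mathcal E_c<1/2$, we have $\lambda<\infty$ and $\beta>0$.

If $\beta<\infty$, choose $u_1<u_*$ with $\mathcal E(u_1)<\varepsilon$, using Lemma A.1(2). Lemma A.6 gives $\hat\eta t_\varepsilon\le u_1$ and $|a_{j,r}|\le Ca_*$ until time $t_\varepsilon$.

If $\beta=\infty$, put $u_1=3\delta/\varepsilon$. Since $\theta_G^{(t)}\le\hat\eta t$, we can choose $\delta$ so small that, for $\hat\eta t\le u_1$, Lemma A.4 applies and $|I_j|\le1/2$. Lemma A.5(2) and (2) then give

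$$
|a_{j,r}|\le Ca_*,\qquad y_Gf(G)=\beta_n\big(h_{\nu_G}(\theta_G)+o(1)\big).
$$

Because $h_\nu(\delta)\ge c\delta$, a graph with $\theta_G\ge\delta$ has $g_G=o(1)$. Every clock is therefore at most $\delta+o(1)$ at step $\lfloor u_1/\hat\eta\rfloor$. If the target had not yet been reached, the mean clock would be at least $\varepsilon u_1-o(1)=3\delta-o(1)$. Hence again $\hat\eta t_\varepsilon\le u_1$.

In both cases, through time $t_\varepsilon$, Lemma A.4 applies, $|\gamma_{j,r}|\le Ca_*$, and $A^2\le Cm(na_*^q)^2$. Lemma A.7 and (2) give

$$
\mathrm{KTA}\le C\sqrt m\,\frac nD\Big(\frac{D\log m}{Nn}\Big)^2=C\frac{\sqrt m}{N^2}\cdot\frac{D\log^2m}n=o\Big(\frac{\sqrt m}{N^2}\Big).\qquad∎
$$

**Proof of Theorem 3.2(c).** Since $\lambda\le\lambda_*$, every $u_1<2T_*$ is admissible and satisfies $u_1<u_*$. Choose $\nu\in\mathcal S$ with $T_\nu=T_*$, and then choose $u_1<2T_*$ with $\|\boldsymbol\varphi_\nu(u_1/2)\|_\infty>K+1$.

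The same inequality holds in a neighborhood of $\nu$. This neighborhood has positive $\Pi$-mass, so with high probability it contains a training shape. At step $\lfloor u_1/\hat\eta\rfloor$, Lemmas A.4 and A.6 therefore give $\max|\rho_{j,r,i}|>K\tau$. Until that step, all $|\gamma_{j,r}|\le Ca_*=o(1)$. After it, the noise bound persists by monotonicity. ∎

**Proof of Corollary 3.3.** It suffices to consider subsequences along which $\beta_n$ converges in $[0,\infty]$. For $0<\beta<\infty$, the clock $\vartheta$ increases from 0 to $T$ without reaching $T$.

If $\lambda>\lambda_*$, then $\vartheta(u_*)=1/(\kappa\lambda)$, and so

$$
\mathcal E_c=g\big(\beta h(1/(\kappa\lambda))\big).
$$

This formula also agrees with the definitions at $\beta=0$ and $\beta=\infty$. Since

$$
\beta_nh(1/(\kappa\lambda))=(\sigma_0/\sigma_c)^q\log\frac{1-\varepsilon}\varepsilon,
$$

the two conditions on $\sigma_0/\sigma_c$ give $\varepsilon<\mathcal E_c$ and $\varepsilon>\mathcal E_c$, respectively. If $\lambda\le\lambda_*$ and $\beta>0$, then $\mathcal E_c=0$. Apply Theorem 3.2 with $K_\Pi=1$ and $m=O(N^4)$. ∎

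*Remark A.8 (Dense graphs).* If $\lambda_n\gg L^{(q-1)/2}$ and $\beta_nL^{q/2}\to0$, part (a) holds without the upper bound on $D$. In this corner, that bound enters only through Lemmas A.3 and A.4, which can be replaced as follows.

For bounded $u_t$, all clocks are $O(1/\lambda_n)$. While all $|\hat\rho_i|\le1$, equation (4) gives $|U_i|\le C\sqrt L$. Equation (3) then gives $|\hat\rho_i|\le CL^{(q-1)/2}/\lambda_n=o(1)$, which closes the induction. Hence $M_G^{\rm noi}=O(\beta_nL^{q/2})=o(1)$, and the estimate of $\|\mathbf v_{j,r}\|_2$ is unchanged. These are the only consequences of Lemma A.4 used in part (a) when $\lambda=\infty$.
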